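# Distortion, Dimension, and Shrinking Cells

Claude

*Autonomous unpublished manuscript*

**Abstract**

Among distributions on $\mathbb{R}^d$ with a finite $r$'th moment, we characterize those for which vanishing $r$'th power distortion forces shrinking cells in every sequence of quantizers whose cells are convex up to a bounded total volume. For convex cells and distributions with finite upper $s$-density, $d-1<s\le d$, we also obtain rates in probability for the cell diameters. When $s<d$ the rates require a growth condition on the codebook, and for $d\ge2$ both the condition and the rates are sharp.

*Key words and phrases.* Vector quantization, cell diameters, convex sets, singular distributions, Hausdorff dimension.

## 1 Introduction

Many asymptotic arguments about vector quantizers require that the cell containing a typical source vector be small. This hypothesis enters the derivation of Bennett's integral by Na and Neuhoff [7] and the consistency theory of data-dependent histograms [6]. Design algorithms, however, usually control only an average distortion. Nobel [8] linked the two quantities: if the source is absolutely continuous and the cells are convex, then vanishing distortion implies that cell diameters tend to zero in probability. His theorem gives no rate, and it does not cover the singular part of a source.

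Finer information has since been obtained for special codebooks. Under regularity conditions on the density and its support, Graf, Luschgy and Pagès [5] show that the cells of an optimal $N$-point quantizer, intersected with the support, have diameters of order $N^{-1/d}$. Devroye *et al.* [2] obtain an upper bound of that order, in probability, for Voronoi cells of a sample from an arbitrary density. Zhu [11] and Zhu and Zhou [12] study the cells of optimal quantizers for Ahlfors–David regular distributions. These results depend on the optimality or randomness of the codebook, and on nearest-neighbor encoding. We use neither.

Theorem 1 below replaces absolute continuity in Nobel's theorem by a weaker geometric condition, and allows the cells to depart from convexity by a bounded total volume. For this class of quantizers, and sources with a finite $r$'th moment, the condition is also necessary. Theorem 2 shows that for $d\ge2$ the smallest dimension of a source for which Nobel's conclusion holds is $d-1$. Theorem 3 gives rates for convex cells, under density conditions of order $s>d-1$ and a growth condition on the codebook. In particular, under Nobel's hypotheses alone, cell diameters are at most of the order of the $r$'th root of the distortion, in probability. Theorem 4 shows that for $d\ge2$ and $s<d$ the growth condition and the rates cannot be improved.

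## 2 Results

Let $X$ have distribution $P$ on $\mathbb{R}^d$. Write $\lambda$ for Lebesgue measure and $B(x,\rho)$ for a closed Euclidean ball. A *quantizer* is a Borel map $Q:\mathbb{R}^d\to\mathbb{R}^d$ taking finitely many values $c_j$, its codewords. Its cells are the sets $A_j=Q^{-1}(c_j)$, and $Q[x]$ is the cell containing $x$. Fix $r>0$ and put
$$D_r(Q)=E\|X-Q(X)\|^r .$$
This is finite exactly when $E\|X\|^r<\infty$. As in [8], a sequence $Q_n$ has *shrinking cells* if $\operatorname{diam}(Q_n[X])\to0$ in probability. Diameters always refer to entire cells, including points outside the support of $P$.

Let $\hat A$ be the closed convex hull of $A$. The *convexity defect* of $Q$ is
$$\Delta(Q)=\sum_j\lambda(\hat A_j\setminus A_j).$$
It is zero when the cells are convex. It stays bounded if, for example, the non-convex cells lie in a fixed ball and each fills a fixed fraction of its hull.

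For a convex set $W$ and a unit vector $e$, let $\sigma_e(W)$ be the $(d-1)$-dimensional volume of the orthogonal projection of $W$ onto $e^\perp$, and let $\sigma(W)=\inf_e\sigma_e(W)$. When $d=1$, these equal $1$ for nonempty $W$. By Fubini's theorem, for bounded $W$,
$$\lambda(W)\le\operatorname{diam}(W)\,\sigma(W).\tag{1}$$
We say that $P$ satisfies the *shadow condition* if for every $\eta>0$ there are $\delta>0$ and a Borel set $F$ with $P(F)\ge1-\eta$ such that
$$P(F\cap W)\le\eta\,\sigma(W)\quad\text{for all compact convex $W$ with }\operatorname{diam}(W)\le\delta.\tag{2}$$
If $P$ has a density $f$, this follows from (1) with $F=\{f\le K\}$, $\delta=\eta/K$ and $K$ large. On the line, the condition says that $P$ has no atoms.

**Theorem 1** *(a) If $P$ satisfies the shadow condition, then every sequence of quantizers with $\sup_n\Delta(Q_n)<\infty$ and $D_r(Q_n)\to0$ has shrinking cells.*

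*(b) If $E\|X\|^r<\infty$ and the shadow condition fails, then for every $\tau>0$ there is a sequence with $\Delta(Q_n)\le\tau$ and $D_r(Q_n)\to0$ that does not have shrinking cells.*

**Remark:** One cannot take $\tau=0$ in (b). Let $P$ be an equal mixture of a standard normal law on the line and an atom at $0$. If the cells are intervals and the distortion vanishes, then by (a) the cells longer than $\epsilon$ have normal probability tending to zero. This forces the cell of $0$ to shrink too. Thus Theorem 1 identifies the sources for which Nobel's conclusion survives small departures from convexity. We do not claim a characterization for exactly convex cells, but the next theorem settles the question of dimension in both classes. Here $\mathcal H^{d-1}$ is Hausdorff measure.

**Theorem 2** *Let $d\ge2$.*

*(a) There is a distribution satisfying the shadow condition whose support is compact and has Hausdorff dimension $d-1$.*

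*(b) If $E\|X\|^r<\infty$ and $P$ is carried by a Borel set of zero $\mathcal H^{d-1}$ measure, then there are quantizers with $D_r(Q_n)\to0$ all of whose cells are convex and unbounded.*

We turn to rates. Fix $s\in(d-1,d]$ and set
$$t=d-s,\qquad\alpha=1-t .$$
Consider the density conditions
$$\limsup_{\rho\to0}\rho^{-s}P(B(x,\rho))<\infty\quad\text{for $P$-almost every }x,\tag{3}$$
$$\liminf_{\rho\to0}\rho^{-s}P(B(x,\rho))>0\quad\text{for $P$-almost every }x.\tag{4}$$
By Lebesgue's differentiation theorem, every absolutely continuous $P$ satisfies both with $s=d$. Both also hold for Ahlfors–David regular distributions of dimension $s$, such as the natural measure on the Sierpiński carpet. We write $Y_n=O_P(a_n)$ if $\lim_{M\to\infty}\limsup_nP\{Y_n>Ma_n\}=0$.

**Theorem 3** *Let $P$ satisfy (3) for some $s\in(d-1,d]$. Let $Q_n$ have at most $N_n$ cells, all convex, and suppose that $\|X-Q_n(X)\|=O_P(\delta_n)$ with $\delta_n>0$. If*
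$$\theta_n:=N_n^{\,t}\,\delta_n^{\,1+(d-2)t}\to0,\tag{5}$$
*then*
$$\operatorname{diam}(Q_n[X])=O_P\big(\theta_n^{1/\alpha}\big).$$
*If $P$ also satisfies (4), then*
$$\operatorname{diam}(Q_n[X])=O_P\big(\theta_n^{1/\alpha^2}\big).$$

Markov's inequality allows the choice $\delta_n=D_r(Q_n)^{1/r}$. Note also the identity
$$\theta_n=\delta_n^{\alpha^2}\,(N_n\delta_n^s)^t.\tag{6}$$
Two special cases follow.

**Corollary 1** *Let $Q_n$ have at most $N_n$ cells, all convex.*

*(a) If $P$ is absolutely continuous and $D_r(Q_n)\to0$, then $\operatorname{diam}(Q_n[X])=O_P(D_r(Q_n)^{1/r})$.*

*(b) If (3) and (4) hold for some $s\in(d-1,d]$, $N_n\to\infty$, and $D_r(Q_n)=O(N_n^{-r/s})$, then $\operatorname{diam}(Q_n[X])=O_P(N_n^{-1/s})$.*

**Remark:** When cells contain their codewords, $\operatorname{diam}(Q_n[X])\ge\|X-Q_n(X)\|$, so the diameters cannot be of smaller order than the errors. For Ahlfors–David regular $P$, the optimal distortion has order $N^{-r/s}$ [4, Theorem 12.18]. Part (b) then covers all convex-cell quantizers within a constant factor of optimal.

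The last theorem shows that (5) cannot be weakened to boundedness of $\theta_n$, and that neither rate in Theorem 3 can be lowered. A quantizer is *tree-structured* if its cells arise from successive hyperplane cuts. Such cells are convex.

**Theorem 4** *Let $d\ge2$ and $d-1<s<d$.*

*(a) There is a $P$ satisfying (3) and (4) with the following property. For every sequence $\delta_n\to0$ in $(0,1)$ there are tree-structured quantizers with error almost surely $O(\delta_n)$, with $\theta_n$ bounded, and with every cell unbounded.*

*(b) Let $N_n$ and $\delta_n$ satisfy $N_n\delta_n^s\ge1$ and (5). There is a $P$ satisfying (3) and (4) and, along a subsequence, there are tree-structured quantizers with $O(N_n)$ cells and error almost surely $O(\delta_n)$, all of whose cells have diameter at least $\theta_n^{1/\alpha^2}/2$.*

*(c) Let positive numbers $\gamma_n\to0$ also be given. If $P$ is required to satisfy only (3), the lower bound in (b) can be replaced by $\gamma_n\theta_n^{1/\alpha}$.*

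The restriction $N_n\delta_n^s\ge1$ is harmless: under (3) it holds automatically up to a constant factor, as the proof of Theorem 3 shows.

## 3 Proof of Theorem 1

The upper bounds in this paper rest on a covering lemma. The idea of summing a geometric estimate over the large cells comes from [8]. For a nonempty bounded set $F$, let
$$V_F(\epsilon)=\lambda\{x:\operatorname{dist}(x,F)\le2\epsilon\}.$$

**Lemma A** *Let $Q$ have at most $N$ cells and let $0<\delta\le\epsilon$. The set*
$$\{x\in F:\ \|x-Q(x)\|\le\delta,\ \operatorname{diam}(Q[x])>\epsilon\}\tag{7}$$
*is covered by at most $N$ compact convex sets $W_j$ of diameter at most $2\delta$ such that*
$$\sum_j\sigma(W_j)\le\frac{2d}{\epsilon}\,\big(V_F(\epsilon)+\Delta(Q)\big).$$

**Proof:** If a compact convex set $U$ contains a segment of length $\ell$ parallel to $e$, then
$$\lambda(U)\ge\ell\,\sigma_e(U)/d.\tag{8}$$
This is a case of an inequality of Rogers and Shephard [9]. To see it, note that the length of the chord of $U$ parallel to $e$ is a nonnegative concave function on the projection of $U$, with maximum at least $\ell$. The region under its graph therefore contains a cone of height $\ell$ over that projection.

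For each cell $A_j$ meeting the set (7), choose $x_j$ in the intersection and put
$$W_j=\hat A_j\cap B(c_j,\delta),\qquad U_j=\hat A_j\cap B(x_j,2\epsilon).$$
The $W_j$ cover (7), and $W_j\subseteq U_j$ because $\|x_j-c_j\|\le\delta\le\epsilon$. Some point of $A_j$ is more than $\epsilon/2$ from $x_j$, so $U_j$ contains a segment of length $\epsilon/2$. By (8),
$$\sigma(W_j)\le\frac{2d}{\epsilon}\lambda(U_j)\le\frac{2d}{\epsilon}\Big(\lambda(A_j\cap B(x_j,2\epsilon))+\lambda(\hat A_j\setminus A_j)\Big).$$
The cells are disjoint, so summing over $j$ gives the result. □

**Proof of Theorem 1(a):** Fix $\epsilon>0$ and a ball $B$, and let $M=2d\,(V_B(\epsilon)+\sup_n\Delta(Q_n))/\epsilon$. Given $\eta>0$, take $F$ and $\delta$ as in (2), and let $\delta'=\min(\delta/2,\epsilon)$. Apply Lemma A to $B$ and $\delta'$, and then apply (2) to each $W_j$. This gives
$$P\{\operatorname{diam}(Q_n[X])>\epsilon\}\le P(B^c)+\eta+\eta M+P\{\|X-Q_n(X)\|>\delta'\}.$$
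The last term tends to zero as $n\to\infty$. Now let $\eta\to0$, and then let $B$ increase to $\mathbb{R}^d$. □

**Proof of Theorem 1(b):** Fix an $\eta>0$ for which no pair $F,\delta$ meets the requirements of the shadow condition. Let $\ell=\tau\eta/4$. It is enough to construct $Q_n$ for $n>2/\ell$.

We first choose compact convex sets $W_1,W_2,\ldots$ of diameter at most $1/n$. At step $i$, define the *gain* of such a set $W$ to be $P(W\setminus\bigcup_{j<i}W_j)$, and call $W$ *eligible* if its gain exceeds $\eta\sigma(W)$. Stop if no set is eligible. Otherwise let $W_i$ be an eligible set whose gain is at least half the supremum of the gains of eligible sets. Let $G$ be the union of all the chosen sets.

Every compact convex $W$ of diameter at most $1/n$ satisfies $P(W\setminus G)\le\eta\sigma(W)$. Indeed, a set violating this would be eligible at every step. The process would then never stop, and every chosen gain would be at least $P(W\setminus G)/2>0$, although these gains sum to at most one.

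By the choice of $\eta$, it follows that $P(G)>\eta$. Hence some finite union $G_n=W_1\cup\cdots\cup W_m$ has probability greater than $\eta$. Eligibility gives $\sum_{i\le m}\sigma(W_i)<1/\eta$, so there are unit vectors $e_i$ with
$$\sum_{i\le m}\sigma_{e_i}(W_i)\le1/\eta.\tag{9}$$

Choose $x_i\in W_i$. Since $P$ has only countably many atoms, we can choose $u_i\in[\ell,2\ell]$ so that the points $y_i=x_i+u_ie_i$ are distinct and $Y=\{y_1,\ldots,y_m\}$ has probability zero. The sets
$$A_i=\{y_i\}\cup\Big(W_i\setminus\big(Y\cup\textstyle\bigcup_{j<i}W_j\big)\Big)$$
partition $G_n\cup Y$.

Let $R_n$ be the nearest-neighbor quantizer for the first $n$ terms of a fixed dense sequence, with ties given to the lowest index. Its cells are convex, and $D_r(R_n)\to0$ by dominated convergence. Let $Q_n$ agree with $R_n$ off $G_n\cup Y$, and give each $A_i$ its own new codeword within $1/n$ of $x_i$. Then
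$$D_r(Q_n)\le D_r(R_n)+(2/n)^r\to0 .$$
Every point of $A_i\setminus\{y_i\}$ is at least $\ell-1/n>\ell/2$ from $y_i$. Therefore $P\{\operatorname{diam}(Q_n[X])>\ell/2\}>\eta$.

It remains to bound the defect. We have $\hat A_i\subseteq W_i+[0,2\ell]e_i$, so $\lambda(\hat A_i)\le(2\ell+1/n)\sigma_{e_i}(W_i)$. Every other cell has the form $A\setminus(G_n\cup Y)$ with $A$ a convex cell of $R_n$, and contributes at most $\lambda(A\cap G_n)$. By (1) and (9),
$$\Delta(Q_n)\le\frac{2\ell+1/n}{\eta}+\lambda(G_n)\le\frac{2\ell+2/n}{\eta}\le\tau.\qquad\Box$$

## 4 Proof of Theorem 2

Shmerkin and Suomala [10] constructed random measures, on sets of dimension $d-1$, whose projections onto hyperplanes have uniformly bounded densities. We adapt their method, a large deviation bound over a finite net of lines, to control integrals over short segments.

Let $\varphi$ be a Lipschitz probability density supported in $B(0,1)$, and let $\varphi_\rho(x)=\rho^{-d}\varphi(x/\rho)$. For a segment $I$, the symbol $\int_I$ denotes integration with respect to length.

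**Lemma B** *Let $f$ be a continuous, compactly supported probability density, and let $\eta>0$. For every sufficiently small $\rho$ there are $m=\lceil\rho^{1-d}\log^2(1/\rho)\rceil$ points $x_i$ in the support of $f$ such that $g=m^{-1}\sum_i\varphi_\rho(\cdot-x_i)$ satisfies $|\int_I(g-f)|\le\eta$ for every segment $I$ of length at most one.*

**Proof:** Draw the $x_i$ independently from $f$, and put $h=f*\varphi_\rho$. The positive constants below do not depend on $\rho$ or $I$.

For fixed $I$, the variables $\int_I\varphi_\rho(\cdot-x_i)$ lie in $[0,C\rho^{1-d}]$ and have mean $\int_Ih\le\|f\|_\infty$. Their variances are thus at most $C\rho^{1-d}\|f\|_\infty$. By Bernstein's inequality, the probability that $|\int_I(g-h)|>\eta/2$ is at most
$$2\exp(-cm\rho^{d-1})\le2\exp(-c\log^2(1/\rho)).$$

For $\rho\le1$, the functions $f,g,h$ vanish outside a fixed ball, so we need only consider segments in that ball. Their pairs of endpoints have a $\rho^{d+2}$-net of size at most $C\rho^{-2d(d+2)}$. For small $\rho$, the union bound gives a choice of the $x_i$ with $|\int_I(g-h)|\le\eta/2$ for every $I$ in the net.

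Both $g$ and $h$ are bounded by $C\rho^{-d}$ and have Lipschitz constant at most $C\rho^{-d-1}$. Hence $\int_I(g-h)$ is a $C\rho^{-d-1}$-Lipschitz function of the endpoints of $I$. For every $I$ we obtain
$$\Big|\int_I(g-f)\Big|\le\eta/2+C\rho+\|h-f\|_\infty ,$$
which is at most $\eta$ for small $\rho$. □

**Proof of Theorem 2(a):** Let $f_0=\varphi$ and $\rho_0=m_0=1$. Obtain $f_k$ from $f_{k-1}$ by Lemma B, with $\eta=2^{-k}$, a radius $\rho_k\le\rho_{k-1}/2$, and the corresponding number $m_k$ of points. For each $k$, all the $f_j$ with $j\ge k$ are supported in one union of $m_k$ closed balls of radius $2\rho_k$.

A subsequence of these distributions therefore converges weakly to some $P$, whose support lies in each of those unions. Since $m_k\rho_k^{\,q}\to0$ for every $q>d-1$, the support has Hausdorff dimension at most $d-1$.

If $I$ has length at most $\delta\le1$ and $j\ge k$, then $\int_If_j\le\delta\|f_k\|_\infty+2^{-k}$. Put
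$$\omega(\delta)=\inf_k\big(\delta\|f_k\|_\infty+2^{-k}\big),$$
which tends to zero with $\delta$. For an open convex set $O$ of diameter at most $\delta$ and any unit vector $e$, weak convergence and Fubini's theorem give
$$P(O)\le\limsup_j\int_Of_j\,d\lambda\le\omega(\delta)\,\sigma_e(O).$$
Applying this to decreasing neighborhoods of a compact convex $W$ with $\operatorname{diam}(W)<\delta$ gives $P(W)\le\omega(\delta)\sigma(W)$. Thus the shadow condition holds with $F=\mathbb{R}^d$. In particular $P(B(x,\rho))\le C\rho^{d-1}$ for $\rho<1/2$, so the support has dimension at least $d-1$ by the mass distribution principle. □

**Proof of Theorem 2(b):** We use the fact that some hyperplane projection is injective on a set of full measure; see Barański, Gutman and Śpiewak [1]. Here is a short argument.

Take a $\sigma$-compact set $S$ with $P(S)=1$ and $\mathcal H^{d-1}(S)=0$. Let $Z$ be the set of pairs $(x,e)$, with $e$ a unit vector, such that $x+ue\in S$ for some real $u\ne0$. It is a countable union of closed sets. Radial projection from $x$ is locally Lipschitz off $x$, so for each $x$ the set $\{e:(x,e)\in Z\}$ is null on the sphere. By Fubini's theorem there is an $e$ for which $S'=\{x\in S:(x,e)\notin Z\}$ has probability one. The projection $\pi$ onto $e^\perp$ is injective on $S'$.

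Choose a compact $F_n\subseteq S'\cap B(0,n)$ with $P(B(0,n)\setminus F_n)\le n^{-r-1}$. The inverse of $\pi|_{F_n}$ is uniformly continuous. We can therefore partition $e^\perp$ into finitely many rectangles, some unbounded, whose inverse images under $\pi$ meet $F_n$ in sets of diameter at most $1/n$.

Take these inverse images as the cells of $Q_n$. Each is convex and contains a line. Give them distinct codewords in $B(0,n)$, using a point of the cell's intersection with $F_n$ whenever there is one. Off $F_n$ the error is at most $2\max(n,\|x\|)$, so
$$D_r(Q_n)\le n^{-r}+\frac{2^r}{n}+2^r\int_{\|x\|>n}\|x\|^r\,dP\to0.\qquad\Box$$

## 5 Proof of Theorem 3

We combine Lemma A with a bound on the mass of a convex set. Its proof uses the covering of a box by cubes that is standard in the dimension theory of self-affine sets [3].

**Lemma C** *Let $d-1<s\le d$, and let $\mu$ be a Borel measure with $\mu(B(x,\rho))\le K\rho^s$ for all $x$ and $\rho>0$. Then every compact convex $W$ satisfies*
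$$\mu(W)\le C_d\,K\,\operatorname{diam}(W)^{(d-1)t}\,\lambda(W)^\alpha .$$

**Proof:** Suppose that $W$ has nonempty interior. By John's theorem, $W$ contains an ellipsoid whose dilation by the factor $d$ about its center contains $W$. Hence $W$ lies in a box with sides $a_1\ge\cdots\ge a_d$, where $a_1\le d\operatorname{diam}(W)$ and $a_1\cdots a_d\le C_d\lambda(W)$. The box is covered by at most $2^da_1\cdots a_d/a_d^d$ cubes of side $a_d$. Therefore
$$\mu(W)\le C_dK\,a_1\cdots a_d\,a_d^{-t}=C_dK\,(a_1\cdots a_{d-1})^t(a_1\cdots a_d)^\alpha,$$
which gives the bound. For general $W$, apply the bound to closed neighborhoods decreasing to $W$. □

**Proof of Theorem 3:** Let $\beta=\alpha$ for the first assertion and $\beta=\alpha^2$ for the second, and put $\epsilon_n=\theta_n^{1/\beta}$. Fix $\eta\in(0,1/4)$.

Let $F$ consist of those $x\in B(0,K)$ with $P(B(x,\rho))\le K\rho^s$ for all $\rho>0$. For the second assertion, require also that $P(B(x,\rho))\ge\rho^s/K$ for $0<\rho\le1$. Rational radii suffice in these conditions, so $F$ is Borel. By (3), together with (4) in the second case, we can fix $K$ so that $P(F)\ge1-\eta$. The restriction $\mu$ of $P$ to $F$ satisfies $\mu(B(x,\rho))\le2^sK\rho^s$ for every $x\in\mathbb{R}^d$.

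Fix $L$ such that $P\{\|X-Q_n(X)\|>L\delta_n\}\le\eta$ for all large $n$. Below, $C$ denotes constants depending only on $d,s,K,L$.

We claim that
$$\big(V_F(\epsilon)/\epsilon\big)^\alpha\le C\epsilon^{-\beta}\qquad(0<\epsilon\le1).\tag{10}$$
In the first case this holds because $F$ is bounded. In the second, a maximal disjoint family of balls of radius $\epsilon$ centered in $F$ has at most $K\epsilon^{-s}$ members. The concentric balls of radius $5\epsilon$ cover the $2\epsilon$-neighborhood of $F$. Thus $V_F(\epsilon)\le C\epsilon^t$, and (10) follows.

For large $n$, the balls of radius $L\delta_n$ about the codewords have total $\mu$-measure at least $1-2\eta\ge1/2$. Hence $N_n\delta_n^s\ge1/C$. By (5) and (6), it follows that $\delta_n\le C\theta_n^{1/\alpha^2}\le C\epsilon_n$ for large $n$. So for each sufficiently large $M$, the numbers $\delta=L\delta_n$ and $\epsilon=M\epsilon_n$ eventually satisfy $\delta\le\epsilon\le1$.

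Apply Lemma A with these values. Since $\Delta(Q_n)=0$, inequality (1) gives
$$\sum_j\lambda(W_j)\le4d\,\delta\,V_F(\epsilon)/\epsilon .$$
There are at most $N_n$ sets $W_j$. By Lemma C, Hölder's inequality and (10),
$$\begin{aligned}
\sum_j\mu(W_j)&\le C\,\delta^{(d-1)t}N_n^{\,t}\Big(\sum_j\lambda(W_j)\Big)^\alpha\\
&\le C\,N_n^{\,t}\,\delta_n^{(d-1)t+\alpha}\,\epsilon^{-\beta}\\
&=C\,\theta_n(M\epsilon_n)^{-\beta}=CM^{-\beta}.
\end{aligned}$$
Consequently
$$\limsup_nP\{\operatorname{diam}(Q_n[X])>M\epsilon_n\}\le2\eta+CM^{-\beta}.$$
Let $M\to\infty$, and then $\eta\to0$. □

## 6 Proof of Theorem 4

In each example, some binary digits of the first coordinate of $X$ are copies of digits of the second. A cell that is thin in the second coordinate then locates $X$ accurately, even if it is long in the first. Logarithms in this section are to base 2.

**The sources.** Let $T=\{\lceil k/t\rceil:k\ge1\}$. Since $0<t<1$, the listed elements are distinct, and exactly $\lfloor tm\rfloor$ of them are at most $m$, for each integer $m\ge0$. Let $H$ be a set of positive integers and let $p:H\to T$ be injective.

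Take independent fair bits $y_i,z_i$, $i\ge1$. The second coordinate of $X$ has binary digits $z_i$. The $i$'th digit of the first coordinate is $z_{p(i)}$ if $i\in H$, and $y_i$ otherwise. The remaining $d-2$ coordinates are uniform on $[0,1]$, independent of each other and of the bits. Each coordinate is uniform, so its binary expansion is almost surely unique. Put
$$J(a,q)=\#\{i\in H:\ i\le a,\ p(i)\le q\}.$$
The first $a$ digits of the first coordinate and the first $q$ digits of the second are jointly uniform on a set of $2^{a+q-J(a,q)}$ strings.

In particular, a dyadic cube of side $2^{-m}$ has probability $0$ or $2^{J(m,m)-dm}$. Since $J(m,m)\le tm$, this is at most $2^{-sm}$, so (3) always holds. Suppose in addition that
$$p\text{ maps $H$ onto $T$, and }p(i)\ge i\text{ for all }i\in H.\tag{11}$$
Then $J(m,m)=\lfloor tm\rfloor$. Each dyadic cube of side $2^{-m}$ and positive probability now has probability at least $2^{-sm-1}$, so (4) holds too.

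**The quantizers.** Call integers $0\le a\le b\le q$ *admissible* if every integer $i\in(a,b]$ lies in $H$ and has $p(i)\le q$. Given such a triple, divide the unit cube into dyadic boxes with sides $2^{-a},2^{-q},2^{-b},\ldots,2^{-b}$. The number $N$ of boxes with positive probability satisfies
$$\log N=a+q+(d-2)b-J(a,q).\tag{12}$$
By admissibility, each of these boxes determines the first $b$ digits of every coordinate of $X$ almost surely. Choose its codeword to be a point of the box with those digits. The error is then almost surely at most $\sqrt d\,2^{-b}$.

Now enlarge the $N$ boxes to a partition of $\mathbb{R}^d$. In coordinates $2,\ldots,d$, extend the outermost grid intervals to infinity. Each resulting column contains a box of positive probability, because these coordinates are independent and uniform. Within each column, lengthen those boxes in the first coordinate until they partition the column.

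This gives a tree-structured quantizer with $N$ cells and the same error bound. Every cell has diameter at least $2^{-a}$, and if $a=0$ every cell is unbounded.

**Proof of Theorem 4(a):** Let $H$ contain all positive integers and let $p(i)=\lceil i/t\rceil$. Then (11) holds. The triple $a=0$, $b=\lceil\log(1/\delta_n)\rceil$, $q=\lceil b/t\rceil$ is admissible. By (12), the quantizer has $O(\delta_n^{-(d-2)-1/t})$ cells, so $\theta_n$ is bounded. □

For the remaining parts, suppress the index $n$ and write
$$u=\log(1/\delta_n),\qquad h=\alpha^{-2}\log(N_n\delta_n^s)\ge0 .$$
By (5) and (6), $\log(1/\theta_n)=\alpha^2(u-th)\to\infty$. Since $s=d-1+\alpha$, we also have
$$\alpha(u-th)+(u+\alpha h)+(d-2)u=su+\alpha^2h=\log N_n.\tag{13}$$

**Proof of Theorem 4(b):** Set
$$a=\lceil u-th\rceil,\qquad q=a+\lceil h\rceil,\qquad b=a+\lfloor tq\rfloor-\lfloor ta\rfloor .$$
Then $a\le b\le q$, $b=u+O(1)$ and $q=u+\alpha h+O(1)$. Since $a\to\infty$, we may pass to a subsequence along which $a\ge0$ and each $a$ exceeds the preceding $q$. The blocks $(a,q]$ are then disjoint.

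Within each block, let $H$ consist of the integers in $(a,b]$, and let $p$ map them in increasing order onto $T\cap(a,q]$. Outside the blocks, let $H$ agree with $T$ and let $p$ be the identity. Then (11) holds, each triple is admissible, and $J(a,q)=\lfloor ta\rfloor$.

By (12) and (13), the quantizer has $O(N_n)$ cells. Its error is $O(\delta_n)$, and its cells have diameter at least $2^{-a}\ge\theta_n^{1/\alpha^2}/2$. □

**Proof of Theorem 4(c):** Let $v=\alpha(u-th)$. Then $2^{-v}=\theta_n^{1/\alpha}$, and both $v$ and $u-v=t(u+\alpha h)$ tend to infinity.

We build $H$ in stages, and let $p$ send its $k$'th smallest element to $\lceil k/t\rceil$. Suppose that earlier stages have placed $w$ integers in $H$. Put
$$a=\lceil v\rceil+w+1,\qquad b=\lceil u\rceil,\qquad q=\lceil u+\alpha h\rceil .$$
Choose $n$ beyond all earlier choices and so large that $a$ exceeds those $w$ integers, $a<b$, and $\gamma_n\le2^{-w-2}$. Add the integers in $(a,b]$ to $H$.

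The number of integers placed so far is
$$w+b-a\le u-v\le tq ,$$
so $p$ maps all of them into $[1,q]$. The triple is therefore admissible. Later stages add only integers greater than $b$, so $J(a,q)=w$.

The term $w$ cancels in (12), and (13) shows that the quantizer has $O(N_n)$ cells, with a constant independent of the stage. Its error is at most $\sqrt d\,\delta_n$, and its cells have diameter at least
$$2^{-a}\ge2^{-w-2}\,\theta_n^{1/\alpha}\ge\gamma_n\theta_n^{1/\alpha}.\qquad\Box$$
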